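# Selecting an Exception: A Short Proof of the Changing-Prior Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee for each fixed hypothesis may say nothing about a hypothesis chosen from the data. Li and Chen (2026) used this gap to refute a published PAC-Bayes bound for changing priors, and showed that no boundary depending only on the switch count and the error level can replace it. We give a proof that requires no moment calculation and no choice of constants. Every process in our witness equals one almost surely, and the new prior selects the exception. A single experiment with one switch then violates all finite boundaries on every outcome. A second, independent proof uses fair coins and recovers the result for finite, strictly positive families. The first witness also shows that the corrected bound of Li and Chen does not extend to arbitrary parameter spaces.

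## 1 Introduction

A number is drawn uniformly from the unit interval. For each possible value there is a forecaster who named it in advance, and who earns a point every day if the guess was right. Any fixed forecaster almost surely earns nothing. An observer who sees the draw can nevertheless point to one whose score grows forever.

That observation is enough to refute the changing-prior bound of Chugg et al. (2023, Theorem 40), together with every variant based on counting switches. The refutation is due to Li and Chen (2026, Theorem 1), and theirs is the only earlier proof we know. They construct a lottery on $m$ hypotheses, balance the winning and losing payoffs so that each hypothesis has mean one, and choose $m$ large enough for the proposed boundary. They cancel the KL term by putting both prior and posterior on the winner. We keep this last step and remove the others.

Two observations account for the saving. **A null event needs no compensation**: a payoff made with probability zero leaves every expectation unchanged, so there is nothing to balance. **Time can replace family size**: after the last switch the boundary is constant, so one growing score crosses all boundaries.

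Section 2 states the theorem and gives two complete proofs. Section 3 applies the first witness to the known repairs. Section 4 identifies the classical examples behind both witnesses.

## 2 One switch defeats every boundary

### 2.1 The claim being tested

Let $\Theta$ be a measurable space and $(\mathcal F_t)$ a filtration. Call a family $W_t(\theta)=\exp P_t(\theta)$, $t\ge1$, *admissible* if, for each fixed $\theta$, it is a supermartingale with $\mathbb E W_1(\theta)\le1$. An *experiment* consists of such a family, a data-free prior $\nu_0$, and stopping times $t_1<t_2<\cdots$. At time $t_i$ the prior is replaced by an $\mathcal F_{t_i-1}$-measurable prior $\nu_i$.

Write $s(t)$ for the number of switches through time $t$. The *score* of a posterior $\rho$ is

$$
G_t(\rho)=\mathbb E_{\theta\sim\rho}P_t(\theta)-D_{\mathrm{KL}}(\rho\Vert\nu_{s(t)}).
$$

A finite boundary $B(s,\delta)>0$ is *valid at level* $\delta$ if every experiment satisfies

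$$
\Pr\bigl\{G_t(\rho)\le\log B(s(t),\delta)\ \text{ for all } t\ge1 \text{ and all }\rho\bigr\}\ge1-\delta. \tag{1}
$$

Chugg et al. assert (1) for $B(s,\delta)=(s+1)(s+2)/\delta$. We follow the transcription of their statement in Li and Chen (2026, Appendix A.1). The parameter space is unrestricted (Chugg et al., 2023, Section 1.1). Below, $\delta_x$ denotes the point mass at $x$.

### 2.2 A witness that is almost surely constant

**Theorem 1 (Selected-start obstruction).** *No finite boundary $B(s,\delta)$ is valid at any level $\delta\in(0,1)$. In particular, the one-switch boundary $6/\delta$ is false. Moreover, a single experiment with one deterministic switch violates every finite boundary on every outcome.*

The first two sentences are the theorem of Li and Chen. The third strengthens it by making the witness independent of $B$ and $\delta$.

**Proof.** Let $U$ be uniform on $\Theta=[0,1]$, let $\mathcal F_t=\sigma(U)$ for $t\ge1$, and put

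$$
P_t(\theta)=t\,\mathbf 1\{\theta=U\}. \tag{2}
$$

For fixed $\theta$ we have $W_t(\theta)=1$ almost surely, so the family is admissible. From any initial prior, switch at time two to $\nu_1=\delta_U$. Then $G_t(\delta_U)=t$ for all $t\ge2$, which eventually exceeds $\log B(1,\delta)$. $\square$

All objects here are measurable: the diagonal of $[0,1]^2$ is Borel, and $\nu_1(A)=\mathbf 1\{U\in A\}$ is $\mathcal F_1$-measurable. The selected mixture $\int W_t\,d\nu_1$ equals $e^t$, so it crosses the boundary along with the score. For $\delta=1/20$ the printed bound fails at $t=5$, since $e^5>120$.

The factor $t$ in (2) can be replaced by any real sequence. A constant $c>\log B(1,\delta)$ makes every process constant in time, and the violation then comes entirely from the selected start. A sufficiently large sequence defeats any given boundary that also depends on $t$.

### 2.3 Fair coins give a finite witness

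The witness of Li and Chen is finite, which is more than their theorem statement requires. The following argument recovers that form of the obstruction. It is independent of Theorem 1 and uses no null sets.

**Proposition 2 (Finite families).** *For every $n\ge1$ there is an experiment with finitely many strictly positive unit-start martingales and one deterministic switch, in which the score reaches $n\log(3/2)$ on every outcome. Hence no finite boundary satisfies (1) for all finite families.*

**Proof.** Let $X$ be uniform on $\Theta=\{-1,1\}^n$, reveal $X_k$ at time $k$, and put

$$
W_t(\theta)=\prod_{k\le\min(t,n)}\bigl(1+\tfrac12\theta_kX_k\bigr),\qquad t\ge0.
$$

The factors are positive and independent with mean one, so $W_t(\theta)$ is a martingale starting at one. Switch to $\delta_X$ at time $n+1$ and take $\rho=\delta_X$. The KL term vanishes and every factor equals $3/2$. $\square$

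Twelve coins suffice at $\delta=1/20$, because $(3/2)^{12}>129$. No step changes any wealth by more than half, so bounding the one-step ratios in this way does not rescue (1).

Requiring priors of full support does not rescue it either. The ordinary Bayes update of the uniform prior is $\nu_1(\theta)=2^{-n}W_n(\theta)$. It gives mass $(3/4)^n$ to $X$, so switching to it leaves $G_{n+1}(\delta_X)=n\log(9/8)$.

## 3 The known repairs need restrictions on the family

### 3.1 A universal witness must be infinite

Ville's inequality states that a nonnegative supermartingale $(N_t)_{t\ge k}$ satisfies

$$
\Pr\{\exists t\ge k:N_t\ge u\}\le\mathbb EN_k/u,\qquad u>0
$$

(Ville, 1939). Suppose $|\Theta|=m$. Every score is at most $\log\sum_\theta W_t(\theta)$, and the sum is a supermartingale with initial mean at most $m$. Thus (1) holds for this family with $B=m/\delta$, whatever priors are selected. This is the density-cap repair discussed by Li and Chen. It shows that no finite family can satisfy the last sentence of Theorem 1.

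### 3.2 Paying for the start can fail on a continuum

Li and Chen (2026, Theorem 2) correct the bound by charging for the observed starting wealth. Let $W_t(\theta)>0$, $t\ge0$, be supermartingales with $W_0(\theta)=1$. Let $0=T_0<T_1<\cdots$ be stopping times, possibly infinite from some index onward, and let $\nu_i$ be $\mathcal F_{T_i}$-measurable. Set

$$
Q_{i,t}=\int W_t\,d\nu_i,\qquad S_i=Q_{i,T_i},\qquad \alpha_i=\frac{\delta}{(i+1)(i+2)}.
$$

For finite $\Theta$ they prove that, with probability at least $1-\delta$,

$$
\mathbb E_\rho\log W_t-D_{\mathrm{KL}}(\rho\Vert\nu_i)\le\log(S_i/\alpha_i)
\quad\text{for all } i,\ \text{all } t\ge T_i \text{ and all }\rho. \tag{3}
$$

Appendix A includes a proof. Their finiteness assumption cannot simply be deleted.

**Corollary 3 (Limit of the paid-start repair).** *For $\Theta=[0,1]$, inequality (3) can fail on every outcome.*

**Proof.** Use (2) for $t\ge0$, with $\mathcal F_0$ trivial, $T_1=1$, no later switch, and $\nu_1=\rho=\delta_U$. Then $S_1=e$, while the left side of (3) equals $t$. $\square$

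The selected mixture $e^t$ is not a supermartingale. Each $\theta$ obeys the supermartingale inequality outside its own null set, and these sets together cover the sample space. A past-measurable prior therefore need not preserve even the future dynamics when $\Theta$ is uncountable.

## 4 Related work: selection, null sets and overfitting

**Changing priors.** The obstruction, the use of matching Dirac prior and posterior, and the repair (3) all belong to Li and Chen (2026). Dziugaite and Roy (2018) obtain valid data-dependent priors through differential privacy. Rivasplata et al. (2020) obtain them by keeping a joint exponential moment in the bound. Our witnesses affect neither these results nor the fixed-prior theorems of Chugg et al.

**Modifications of a process.** The indicator in (2) is the textbook example of a process that is a modification of zero without being indistinguishable from it (Karatzas and Shreve, 1991, Section 1.1). Here the hypothesis plays the role of the continuous index. The same indicator appears in adaptive data analysis as the query that memorizes the sample (Smith, 2017, Section 2.1).

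**Fitting observed signs.** Choosing a hypothesis that matches the signs of the noise is a standard way to overfit. It is related to the paradox of Freedman (1983) and is used by Dwork et al. (2015). Proposition 2 is a betting version of that device. Our contribution is the application of these two classical examples to the changing-prior claim.

## 5 Discussion

### 5.1 What the new proofs remove

| | Li and Chen | Theorem 1 | Proposition 2 |
|---|---|---|---|
| Constants to choose | $m$ and $\varepsilon$ | None | $n$ |
| Martingale check | Balance $m-(m-1)\varepsilon$ against $\varepsilon$ | Process equals one a.s. | Coins have mean zero |
| One witness for all boundaries | No | Yes | No |
| Finite family | Yes | No | Yes |
| Strict positivity and certain violation | Yes | Yes | Yes |

### 5.2 Scope and limitations

The original proof was already short. The gain is the removal of its calibration, together with a stronger order of quantifiers. Witness (2) depends on the chosen versions of the processes, which the claim under test leaves unrestricted. An added continuity assumption in $\theta$ would exclude it, but Proposition 2 would still apply. The coin witness does not minimize the number of hypotheses: at $\delta=1/20$ it uses 4,096, against 256 in the original example. We do not address the Adaptive Assurance framework or the experiments of Li and Chen.

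## Appendix A: The paid-start bound for finite families

This appendix is not used in Section 2. It follows the argument of Li and Chen for (3), with optional sampling replaced by the usual split over the values of $T_i$.

Fix $i$ and an integer $k\ge0$, and let $A=\{T_i=k\}$. The weights $\mathbf 1_A\nu_i(\theta)/S_i$, taken to be zero off $A$, are nonnegative and $\mathcal F_k$-measurable. Since $\Theta$ is finite,

$$
N_t=\mathbf 1_A\,Q_{i,t}/S_i,\qquad t\ge k,
$$

is a nonnegative supermartingale with $N_k=\mathbf 1_A$. Ville's inequality gives

$$
\Pr\{T_i=k,\ \exists t\ge k:Q_{i,t}\ge S_i/\alpha_i\}\le\alpha_i\Pr\{T_i=k\}.
$$

Summing over $k$ and $i$ bounds the probability of any crossing by $\sum_{i\ge0}\alpha_i=\delta$.

A posterior with infinite KL divergence satisfies (3) trivially. For every other posterior, Jensen's inequality gives

$$
\mathbb E_\rho\log W_t-D_{\mathrm{KL}}(\rho\Vert\nu_i)
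=\mathbb E_\rho\log\frac{W_t(\theta)\nu_i(\theta)}{\rho(\theta)}
\le\log Q_{i,t}.
$$

Hence (3) holds whenever no crossing occurs. $\square$
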